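# AN EXPONENTIAL BARRIER FOR ℓ₁-REGULARIZED POISSON REGRESSION: SELECTING EVERY SPARSE SIGNAL WITH ONE DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many distinct measurement vectors the $\ell_1$-regularized maximum-likelihood estimator needs in Poisson regression with the canonical link. We require it to be consistent, in estimation and variable selection simultaneously, for every $s$-sparse parameter in $\mathbb R^p$, of arbitrary signs and magnitudes. The design may be any real matrix, the dose tends to infinity, and an oracle may tune the estimator. For $2\le s<p$, the answer lies between $\min\{p,2^{s/6}\log p\}$ and $\min\{p,2^ss^4\log p\}$, up to absolute constants. It equals $2^{(1+o(1))s}\log p$ when $s\to\infty$ and $s=o(\log p)$. In particular, once $s\ge5\log_2p$, no design with fewer than $p/8$ rows works. The lower bounds extend to logistic regression with an intercept. For nonnegative attenuation coefficients, $O(s^2\log p)$ measurement vectors suffice.

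***Index Terms*—** Poisson regression, $\ell_1$-regularization, variable selection, irrepresentability, lower bounds, transmission tomography

## 1. INTRODUCTION

Motivated by transmission tomography, Li and Cevher [10] proved that the $\ell_1$-regularized maximum-likelihood (ML) estimator in Poisson regression can be consistent in estimation and variable selection with far fewer measurements than unknowns. Their theorem assumes that the Hessian at the true parameter satisfies the irrepresentability condition.

A measurement geometry, however, is chosen before the object is seen. Compressive sensing therefore needs one design that works for all sparse objects. In linear regression the Hessian does not depend on the parameter, and a low-coherence matrix with $O(s^2\log p)$ rows is such a design [13, 16]. We show that Poisson regression has no counterpart of polynomial size.

Our contributions are the following.

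1. We prove a lower bound that holds for *every* design. If the estimator is consistent in both senses for all $s$-sparse parameters, then the number of rows is at least $\min\{p/8,\,2^{(s-2)/5}\}$ (Theorem 4.1). Repeated measurements and oracle tuning do not help. The same bound applies to any design that satisfies the assumptions of [10] at all $s$-sparse parameters.

2. We show that $O(2^ss^4\log p)$ rows suffice as the dose tends to infinity (Theorem 4.2). A second lower bound shows that the base 2 is optimal when $s\to\infty$ and $s=o(\log p)$ (Corollary 4.1).

3. We extend the lower bounds to logistic regression with an intercept (Corollary 4.2). We also show that positivity, which [10] sets aside, changes the answer: for nonnegative parameters, a binary design with $O(s^2\log p)$ rows suffices (Proposition 4.3).

### Notations

We write $a_i$ for the rows of $A$, $A_j$ for its columns, and $A_{\mathcal S}$ for the columns indexed by $\mathcal S$. A vector is $s$-sparse if it has at most $s$ nonzero entries. Products and exponentials of vectors are entrywise, and $\lceil x\rceil_+:=\max\{\lceil x\rceil,0\}$. "Regression" of one vector on others means weighted least squares.

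## 2. RELATED WORKS

The irrepresentability condition comes from the analysis of the Lasso [13, 15, 16]. Selection guarantees for Poisson regression and other generalized linear models appear in [4, 5, 8, 10, 11]. Each assumes a version of the condition at or near the true parameter. Lee, Sun and Taylor [8] show that it is essentially necessary for simultaneous consistency in estimation and selection, and Lemma 5.1 below is a result of that kind. To our knowledge, these works leave open which designs satisfy the condition at every sparse parameter.

Strong signals are known to cause difficulties for particular design distributions. Bento and Montanari [1] show that $\ell_1$-regularized logistic regression fails on certain strongly coupled Ising models. Lerasle and Roche [9] study the unregularized Poisson ML estimator under Gaussian design, and their sample size for the asymptotic risk is exponential in $\|\theta\|_2^2$. These results do not rule out a better design. Our lower bounds do.

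We borrow several tools. Halving the rows by fixing one column is familiar from the study of $k$-independent families [7]. We also use the method of weighting in least squares [14], the Danzer–Grünbaum bound on antipodal sets [3], almost independent sign vectors [12], and binary matrices with small overlaps [6].

Halving alone does not give the lower bound, because columns may be sparse or may coincide on the retained rows. The new step is to show that such coincidences force exact orthogonality relations (Lemma 6.4). These relations make ranks add up in an induction.

## 3. PROBLEM FORMULATION

A *design* is a matrix $A\in\mathbb R^{n\times p}$ together with relative doses $c\in(0,\infty)^n$. Put $\mu_i(\theta):=c_i\exp(-\langle a_i,\theta\rangle)$. At dose $m$, we observe independent counts
$$Y_i\sim\mathrm{Poisson}\big(m\,\mu_i(\theta^\natural)\big),\qquad i=1,\dots,n.$$
If all $c_i=1$ and $m$ is an integer, this is the model of [10] with each measurement repeated $m$ times. Thus $n$ counts measurement vectors, and repetitions are free. The estimator is
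$$\hat\theta_m\in\arg\min_\theta\{f_m(\theta)+\rho_m\|\theta\|_1\},\qquad f_m(\theta):=\sum_{i=1}^n\Big[\frac{Y_i}{m}\langle a_i,\theta\rangle+\mu_i(\theta)\Big].$$

**Definition 3.1.** A design is *$s$-selective* if, for every $s$-sparse $\theta^\natural$, there are $\rho_m>0$ and minimizers $\hat\theta_m$ such that, as $m\to\infty$,
$$\hat\theta_m\to\theta^\natural\ \text{ in probability},\qquad \mathbb P\{\operatorname{supp}\hat\theta_m=\operatorname{supp}\theta^\natural\}\to1 .$$
The choices may depend on the data and on $\theta^\natural$. We write $n^*(p,s)$ for the least number of rows of an $s$-selective design.

The Hessian of $f_m$ is $H(\theta)=A^T\operatorname{diag}(\mu(\theta))A$. Suppose that $\theta$ has support $\mathcal S$ and $A_{\mathcal S}$ has full column rank. For $k\notin\mathcal S$, define
$$\beta_k(\theta):=[H(\theta)]_{\mathcal S,\mathcal S}^{-1}[H(\theta)]_{\mathcal S,k}.$$
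This is the coefficient vector of the regression of $A_k$ on $A_{\mathcal S}$ with weights $\mu(\theta)$.

**Definition 3.2.** A design satisfies condition $(\mathrm I_s)$ if any two columns are linearly independent, and
$$|\langle\beta_k(\theta),\operatorname{sign}\theta_{\mathcal S}\rangle|\le1$$
for every $s$-sparse $\theta$ and every $k$ for which the left side is defined.

For $s\ge2$, condition $(\mathrm I_s)$ is weaker than requiring Assumptions 1 and 2 of [10] at all $s$-sparse parameters.

## 4. MAIN RESULT

**Theorem 4.1.** *Let $2\le s\le p$. Suppose that a design is $s$-selective, or merely satisfies $(\mathrm I_s)$. Then*
$$n\ \ge\ \min\{p/8,\ 2^{(s-2)/5}\}.\tag{1}$$
*If $s\ge5$, then also, for every integer $K\ge5$,*
$$\log_2p\ \le\ (K-1)\log_2n+1+n\,2^{-(s-5)/(1+2/\log_2K)}.\tag{2}$$

**Theorem 4.2.** *For $1\le s<p$, there is an $s$-selective design with entries $\pm1$, all $c_i=1$, and $n=O(2^ss^4\log p)$. One may take $\rho_m=m^{-1/4}$.*

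**Corollary 4.1.** *There is an absolute constant $C$ such that, for $2\le s<p$,*
$$C^{-1}\min\{p,\,2^{s/6}\log p\}\ \le\ n^*(p,s)\ \le\ \min\{p,\ C\,2^ss^4\log p\}.$$
*If $s\to\infty$ and $s=o(\log p)$, then $n^*(p,s)=2^{(1+o(1))s}\log p$.*

The barrier belongs to the estimator and not to the data. As $m\to\infty$, the logarithms of the counts determine $A\theta^\natural$. Thresholded basis pursuit applied to them recovers every $s$-sparse support from $O(s\log(ep/s))$ suitable rows [2].

**Corollary 4.2.** *Consider logistic regression, with independent $Y_i\sim\mathrm{Binomial}\big(m,(1+e^{\alpha+\langle a_i,\theta^\natural\rangle})^{-1}\big)$ and an unpenalized intercept. Let $2\le s\le p$. Suppose that for every $\alpha$ and every $s$-sparse $\theta^\natural$, the $\ell_1$-regularized ML estimator can be tuned to estimate $(\alpha,\theta^\natural)$ consistently and to recover $\operatorname{supp}\theta^\natural$ with probability tending to one. Then (1) holds, and so does (2) if $s\ge5$.*

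**Proposition 4.3.** *For $1\le s<p$, there is a design with entries in $\{0,1\}$, all $c_i=1$, and $n=O(s^2\log p)$, for which both limits in Definition 3.1 hold for every nonnegative $s$-sparse $\theta^\natural$.*

*Remark.* The lower bounds concern the worst parameter, and the proof uses entries of both signs and of widely different magnitudes. They make no claim about parameters of bounded norm. They also do not exclude a correct support at a penalty level where the estimator is inconsistent. When $s$ is comparable to $\log p$, we do not determine the exact base of the exponential.

## 5. PROOFS

### 5.1. Selection and irrepresentability

**Lemma 5.1.**

*(a) For $s\ge2$, an $s$-selective design satisfies $(\mathrm I_s)$.*

*(b) Let $\theta^\natural$ have support $\mathcal S$. Suppose that $A_{\mathcal S}$ has full column rank and $\|\beta_k(\theta^\natural)\|_1<1$ for all $k\notin\mathcal S$. Then both limits in Definition 3.1 hold with $\rho_m=m^{-1/4}$.*

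*Proof.* Let $z=\operatorname{sign}\theta^\natural_{\mathcal S}$ and $\xi=Y/m-\mu(\theta^\natural)$. Then $\sqrt m\,\xi$ converges to a nondegenerate centered Gaussian vector. For $\check\theta$ supported on $\mathcal S$, the mean value theorem gives
$$\nabla f_m(\check\theta)=A^T\big(\xi+WA(\check\theta-\theta^\natural)\big),$$
where $W$ is diagonal and $W_{ii}$ lies between $\mu_i(\check\theta)$ and $\mu_i(\theta^\natural)$. Suppose that $A_{\mathcal S}$ has full column rank and $[\nabla f_m(\check\theta)]_{\mathcal S}=-\rho z$. Eliminating $\check\theta-\theta^\natural$ gives
$$[\nabla f_m(\check\theta)]_k=-\rho\langle\check\beta_k,z\rangle+\langle A_k-A_{\mathcal S}\check\beta_k,\xi\rangle.\tag{3}$$
Here $\check\beta_k$ is the regression coefficient vector for the weights $W$. It tends to $\beta_k(\theta^\natural)$ as $\check\theta\to\theta^\natural$.

(a) A zero column is never selected. If $A_k=\gamma A_j$ with $\gamma\ne0$, the optimality conditions forbid the signs of $e_j-\operatorname{sign}(\gamma)e_k$. Hence any two columns are independent.

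Suppose that $\langle\beta_k(\theta^\natural),z\rangle>1$; the case $<-1$ is symmetric. With probability tending to one, (3) applies to $\hat\theta_m$ and $\langle\check\beta_k,z\rangle>1$. Optimality requires $[\nabla f_m(\hat\theta_m)]_k\ge-\rho_m$, so the last term of (3) must be positive. If $A_k$ lies in the span of $A_{\mathcal S}$, that term is zero. Otherwise it is positive with probability tending to $1/2$. Both cases are contradictions.

(b) Let $\check\theta$ minimize the penalized objective among vectors supported on $\mathcal S$. The restricted objectives are convex and converge to a strictly convex function minimized at $\theta^\natural$. Thus $\check\theta\to\theta^\natural$ in probability. Since $\xi=o_P(\rho_m)$, equation (3) gives $|[\nabla f_m(\check\theta)]_k|<\rho_m$ for all $k\notin\mathcal S$, with probability tending to one. On that event $\check\theta$ is the unique unrestricted minimizer [10, Lemma 5.1]. ∎

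### 5.2. The lower bounds

We isolate a property that survives passage to suitable subsets of the rows.

**Definition 5.1.** A *system* consists of a set of $n$ rows with positive weights $c$, a subspace $E\subseteq\mathbb R^n$ equal to $\{0\}$ or to the constant vectors, and a finite family $X\subset\mathbb R^n$. Modulo $E$, the members of $X$ must be nonzero and distinct up to sign. We write $N:=|X|$, and $r$ for the rank of $X$ modulo $E$.

The system is *$s$-admissible* if the following holds. Take $T,J\subseteq X$ with $|T|+|J|\le s$ and $J$ independent modulo $E+\operatorname{span}T$. Take any $f\in\operatorname{span}T$ and $x\in X$. Regress $x$ on $E+\operatorname{span}(T\cup J)$ with weights $ce^f$. Then the coefficients $\beta$ on $J$ satisfy $\|\beta\|_1\le1$.

Admissibility is preserved by passing to subfamilies and by changing signs of members. Adding a constant to $f$ does not change the regression.

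**Lemma 5.2.** *Under $(\mathrm I_s)$, the columns of $A$ form an $s$-admissible system with $E=\{0\}$ and $N=p$.*

*Proof.* We may replace $T$ by a basis of its span. We may also assume $x\notin T\cup J$, since otherwise the claim is trivial. Write $f=-A\theta$ with $\theta$ supported on $T$.

Perturb $\theta$ to have support exactly $T\cup J$, with fixed signs $z_T$ on $T$ and arbitrary signs $\sigma$ on $J$. Letting the perturbation vanish in $(\mathrm I_s)$ gives
$$|\langle\beta_T,z_T\rangle+\langle\beta_J,\sigma\rangle|\le1.$$
Applying this to $\sigma=\pm\operatorname{sign}\beta_J$, with zero signs replaced by $1$, gives $\|\beta_J\|_1\le1$. ∎

The following result is proved in Section 6.

**Theorem 5.3.** *Consider a nonempty $s$-admissible system.*

*(a) If $s\ge2\log_2n+3\log_2r+\dim E+1$, then $N\le8r-7$.*

*(b) Let $K\ge5$ be an integer and let $r_*>0$. If*
$$s\ge\lceil\log_2(n/r_*)\rceil_++2\lceil\log_K(r/r_*)\rceil_++2,$$
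*then $N\le1+2^{r_*+1}(r^{K-1}-1)$.*

*Proof of Theorem 4.1.* Use Lemmas 5.1 and 5.2, and note that $r\le n$. If $n\le2^{(s-2)/5}$, then Theorem 5.3(a) gives $p\le8n$, which proves (1). For (2), apply Theorem 5.3(b) with $r_*=n2^{-(s-5)/(1+2/\log_2K)}$. ∎

*Proof of Corollary 4.2.* Repeat the proof of Lemma 5.1(a), with the constant column adjoined to $A_{\mathcal S}$ and the corresponding entry of $z$ equal to zero. This gives $(\mathrm I_s)$ modulo constants, with the Bernoulli variances as weights. Multiplied by $e^\alpha$, these weights converge to $e^{-\langle a_i,\theta\rangle}$ as $\alpha\to\infty$. By the proof of Lemma 5.2, the columns form an $s$-admissible system in which $E$ consists of the constants. The proof of Theorem 4.1 now applies unchanged. ∎

### 5.3. The upper bounds

**Lemma 5.4.** *Let $\sigma$ have at most $s$ independent, nondegenerate coordinates with values $\pm1$. The coefficients of the regression of a function $\psi(\sigma)$ on $\sigma$ satisfy $\|\beta\|_1\le4s^{3/2}\|\psi\|_\infty$.*

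*Proof.* Assume $\|\psi\|_\infty\le1$. Put $t_j=\mathbb E\sigma_j$, $\nu_j=1-t_j^2$ and $g_j=\operatorname{Cov}(\psi,\sigma_j)/\nu_j$. Each $g_j$ is half a difference of conditional means, so $|g_j|\le1$. With $\Sigma=\sum_jt_j^2/\nu_j$, the normal equations have the solution
$$\beta_j=g_j+\frac{\mathbb E\psi-\langle t,g\rangle}{1+\Sigma}\cdot\frac{t_j}{\nu_j}.$$
Moreover,
$$\sum_j|t_j|/\nu_j\le\Sigma+\sum_j|t_j|\le\Sigma+\sqrt{s\Sigma}\le(1+\sqrt s/2)(1+\Sigma).$$
Hence $\|\beta\|_1\le s+(1+s)(1+\sqrt s/2)\le4s^{3/2}$. ∎

*Proof of Theorem 4.2.* Let $\delta=(12s^{3/2})^{-1}$, and draw the entries of $A$ independently and uniformly from $\{\pm1\}$. By Chernoff's inequality and a union bound, some $n=O(2^s\delta^{-2}s\log p)$ admits a realization with the following property: on any $s+1$ columns, every sign pattern has frequency within a factor $1\pm\delta$ of uniform. The same then holds on fewer columns.

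Fix an $s$-sparse $\theta$ with support $\mathcal S$, and fix $k\notin\mathcal S$. The matrix $A_{\mathcal S}$ contains every sign pattern, so it has full column rank. The rows with pattern $\sigma$ on $\mathcal S$ number $n2^{-|\mathcal S|}(1+\eta(\sigma))$, and column $k$ sums to $n2^{-|\mathcal S|}g(\sigma)$ over them, where $|\eta|,|g|\le\delta$.

Under the product law proportional to $e^{-\langle\theta_{\mathcal S},\sigma\rangle}$, the normal equations for $\beta=\beta_k(\theta)$ read
$$\mathbb E\big[\big(g-\eta\langle\beta,\sigma\rangle-\langle\beta,\sigma\rangle\big)\sigma\big]=0.$$
Apply Lemma 5.4 to $\psi=g-\eta\langle\beta,\sigma\rangle$. It gives $\|\beta\|_1\le(1+\|\beta\|_1)/3$, so $\|\beta\|_1\le1/2$. Lemma 5.1(b) concludes the proof. ∎

*Proof of Corollary 4.1.* The upper bound follows from Theorem 4.2 and from the identity design, for which every $\beta_k$ vanishes.

For $s\le4$, Lemma 6.1 below gives $n\ge\log_2p$. For $s\ge5$, suppose that $n<p/8$. Then $n\ge2^{(s-2)/5}$ by (1), so
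$$1+\log_2n=O(n^{1/6})=O(n2^{-s/6}).$$
Now (2) with $K=16$ gives $\log p=O(n2^{-s/6})$.

Finally, if $s=o(\log p)$, the upper bound gives $\log n^*=o(\log p)$. For each fixed $K$, (2) then yields eventually
$$n^*\ge\tfrac12\,2^{(s-5)/(1+2/\log_2K)}\log_2p.$$
Since $K$ is arbitrary, the last claim follows. ∎

*Proof of Proposition 4.3.* Take $d=\lceil48s\log p\rceil$ blocks of $8s$ rows. In each block, give each column a single one, in an independent uniformly chosen row. By Chernoff's inequality and a union bound, with positive probability no two columns share more than $d/(4s)$ ones.

Let $\theta\ge0$ be $s$-sparse with support $\mathcal S$, and let $j\in\mathcal S$. Every row meeting column $j$ has weight at most $e^{-\theta_j}$. At least $3d/4$ of these rows meet no other column of $\mathcal S$, and have exactly that weight. Hence
$$0\le H_{jk}\le H_{jj}/(3s)\quad\text{for all }k\ne j.$$
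So $H_{\mathcal S,\mathcal S}$ is strictly diagonally dominant, and each coordinate of $\beta_k$ is at most $(1+\|\beta_k\|_1)/(3s)$ in absolute value. Thus $\|\beta_k\|_1\le1/2$, and Lemma 5.1(b) applies. ∎

## 6. TECHNICAL SUPPLEMENTS

This section proves Theorem 5.3. We send the coefficient of one column to infinity, which splits a system into smaller ones, and show that their ranks add up.

### 6.1. Two preliminary lemmas

**Lemma 6.1.** *In an $s$-admissible system with $s\ge1$, any $s+1$ or fewer members are independent modulo $E$. If $s\ge2$ and $r\ge1$, then $N\le2^{r-1}$.*

*Proof.* Take a minimal dependency among $j\le s+1$ members. Regress the member whose coefficient is smallest in absolute value on the others. This gives $\|\beta\|_1\ge j-1$. Admissibility forces $j=2$ and equality up to sign, which is excluded.

For the second claim, view $P=X\cup(-X)$ modulo $E$. Regression coefficients on one or two members are linear functionals of the target. Their signed sums give, for any two points of $P$, a functional that equals $1$ at one point and $-1$ at the other, and is bounded by $1$ in absolute value on $P$. Thus any two points of $P$ lie on distinct parallel supporting hyperplanes. Such a set in $\mathbb R^r$ has at most $2^r$ points [3]. ∎

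Let a vector $v$ take the values $v_1>\dots>v_h$ on the row sets $L_1,\dots,L_h$, which we call *levels*. Put $U_k=L_1\cup\dots\cup L_k$. For positive weights $w$, write
$$\langle x,y\rangle_\ell=\sum_{i\in L_\ell}w_ix_iy_i.$$
A nonzero vector *leads at* the first level on which it is not identically zero. We call $e$ *lexicographically orthogonal* to a subspace $V$ if $\langle e,g\rangle_\ell=0$ for every $\ell$ and every $g\in V$ that vanishes on $U_{\ell-1}$.

**Lemma 6.2.** *The coset $x+V$ contains exactly one vector $e$ lexicographically orthogonal to $V$. It depends linearly on $x$. It is the limit, as $t\to\infty$, of the residual of the regression of $x$ on $V$ with weights $we^{tv}$. If some vector of $x+V$ vanishes on $U_k$, then so does $e$.*

*Proof.* Choose a basis of $V$ in which the vectors leading at $\ell$ have independent restrictions to $L_\ell$. Divide the normal equation of each such vector by $e^{tv_\ell}$. The resulting linear equations converge to those of lexicographic orthogonality. The limiting matrix is block triangular, with nonsingular Gram matrices on the diagonal. This proves the first three claims.

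Suppose that $x'\in x+V$ vanishes on $U_k$, and that $e$ leads at $\ell\le k$. Then $g=e-x'\in V$ leads at $\ell$ and $\langle e,g\rangle_\ell>0$, a contradiction. ∎

### 6.2. Splitting a system at a pivot

Fix an $s$-admissible system with $s\ge4$ and $r\ge2$. Choose a member $v$, the *pivot*, possibly after changing its sign. Use its levels, take $w=c$, and put $F=E+\mathbb Rv$.

Let $\bar x$ be the vector of $x+F$ given by Lemma 6.2. Vectors of the form $\bar x$ are called *reduced*. They form a subspace complementary to $F$. A reduced vector that agrees on $U_k$ with an element of $F$ vanishes on $U_k$.

List the rows level by level. Choose the sign of each member $x\ne v$ so that the first nonzero entry of $\bar x$ is positive. By Lemma 6.1, the set $\bar X=\{\bar x:x\in X\}$ has $N$ elements, one of which is $\bar v=0$.

Admissibility with $T=\{v\}$ and $f=tv$, together with Lemma 6.2, gives the following property.

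**(P)** Let $x\in\bar X$, and let $J\subseteq\bar X$ be independent with $|J|\le3$. There is $\beta$ with $\|\beta\|_1\le1$ such that $e=x-\sum_{y\in J}\beta_yy$ is lexicographically orthogonal to $\operatorname{span}J$. If some vector of $x+\operatorname{span}J$ vanishes on $U_k$, then so does $e$.

No term from $F$ appears in $e$, because the limiting residual is itself reduced. In particular, if $J$ is independent on $U_k$ and $x=\sum\gamma_yy$ there, then $\|\gamma\|_1\le1$.

A *node* is a pair $(\ell,\mathcal C)$, where $\mathcal C$ is an equivalence class of $\bar X$ under agreement on $U_{\ell-1}$. Choose $b\in\mathcal C$, taking $b=0$ if $0\in\mathcal C$. The *node system* is defined as follows.

- Its rows are $L_\ell$, with weights $c$.
- Its members are the distinct nonzero restrictions to $L_\ell$ of the vectors $y-b$, for $y\in\mathcal C$.
- Its subspace $E_\ell$ consists of the restrictions to $L_\ell$ of those elements of $F$ that vanish on $U_{\ell-1}$.

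Elements of $F$ are constant on each level, so $E_\ell$ is zero or consists of the constants.

**Lemma 6.3.** *Each node system is an $(s-2)$-admissible system. It is $(s-1)$-admissible if $b=0$.*

*Proof.* The members are orthogonal to $E_\ell$. To see that they form a system, it remains to exclude two opposite members. If $b=0$, the sign convention does so. If $b\ne0$, opposite members would give $y=2b-y'$ on $U_\ell$, with $b,y'$ independent there. This contradicts (P).

Take $T,J,f$ and a target as in Definition 5.1 for the node system. Lift each member to a vector $y-b$ on all rows. This also extends $f$. Put
$$G=F+\mathbb Rb+\operatorname{span}T.$$
Modulo $E$, this space is spanned by at most $|T|+2$ members of $X$, or $|T|+1$ if $b=0$.

The lifts vanish on $U_{\ell-1}$. If $b\ne0$, then $b$ does not agree on $U_{\ell-1}$ with an element of $F$. Hence the elements of $G$ that vanish on $U_{\ell-1}$ restrict on $L_\ell$ to exactly $E_\ell+\operatorname{span}T$. In particular, the lifted $J$ is independent modulo $G$.

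Regress the lifted target on $G+\operatorname{span}J$ with weights $ce^{f+tv}$. Each lift differs from a member of $X$ by an element of $G$. So admissibility of $X$ gives $\|\beta\|_1\le1$ for the coefficients on $J$.

Now let $t\to\infty$, using Lemma 6.2 with $w=ce^f$. The limiting residual vanishes on $U_{\ell-1}$. On $L_\ell$ it is orthogonal to $E_\ell+\operatorname{span}(T\cup J)$. Thus the limiting coefficients on $J$ are those of the regression in the node system. ∎

Write $N_\nu$ and $r_\nu$ for the size and rank of the system at a node $\nu$. The class of $\nu$ splits into $N_\nu+1$ classes at the next level, and the final classes are singletons. Therefore
$$N-1=\sum_\nu N_\nu.\tag{4}$$

**Lemma 6.4.** *Let $y,y',u,u'\in\bar X$ satisfy $y=y'$, $u=u'$ and $y\ne u$ on $U_k$. If $d=y-y'$ leads at $\ell$, then $\langle d,u-u'\rangle_\ell=0$.*

*Proof.* *Case 1: $u$ is nonzero on $U_k$.* Then $u$ is not a multiple of $y$ on $U_k$. Indeed, if $u=\gamma y$ there, then (P) applied in both directions gives $|\gamma|=1$. The sign convention would then give $\gamma=1$, which is excluded.

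Apply (P) to $u$, with $J$ consisting of $u'$ and a basis of $\operatorname{span}\{y,y'\}$ chosen from $\{y,y'\}$. The residual vanishes on $U_k$, which forces $\beta_{u'}=1$. Since $\|\beta\|_1\le1$, the other coefficients vanish. So the residual is $u-u'$, and it is lexicographically orthogonal to $\operatorname{span}J$, which contains $d$.

*Case 2: $u$ vanishes on $U_k$.* Then $y'$ does not. It suffices to prove $\langle d,u\rangle_\ell=0$ for $u\ne0$, since the same argument applies to $u'$.

Let $[x,x']$ denote the inner product, with weights $ce^{tv}$, of the residuals of $x$ and $x'$ after regression on $F$. It also equals the weighted inner product of $x$ with the residual of $x'$. Hence, if $x'$ is reduced and $x$ vanishes on $U_{j-1}$, Lemma 6.2 gives
$$[x,x']=e^{tv_j}\big(\langle x,x'\rangle_j+o(1)\big).\tag{5}$$

Regress $y$ on $y',u$ modulo $F$, and call the coefficients $1+\alpha$ and $\beta$. Admissibility gives $|1+\alpha|+|\beta|\le1$, so $|\beta|\le|\alpha|$. The normal equations are
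$$[d,y']=\alpha[y',y']+\beta[u,y'],\qquad [d,u]=\alpha[y',u]+\beta[u,u].$$
By (5), $[y',y']$ is at least a positive constant times $e^{tv_k}$. Also $[u,y']$ and $[u,u]$ are $O(e^{tv_{k+1}})$, and $[d,y']=O(e^{tv_\ell})$.

The first equation therefore gives $\alpha=O(e^{t(v_\ell-v_k)})$. The second then gives
$$[d,u]=O(e^{t(v_\ell-v_k+v_{k+1})})=o(e^{tv_\ell}).$$
By (5), $\langle d,u\rangle_\ell=0$. ∎

Let $q$ be the first level on which some element of $\bar X$ is nonzero. We call the node $(q,\bar X)$ the *root*, and denote its size and rank by $N_0$ and $r_0\ge1$. The $N_0+1$ classes $\mathcal C_a$ of $\bar X$ under agreement on $U_q$ are the *branches*.

Let $\lambda_a$ be the sum of the ranks of the nodes $(\ell,\mathcal C)$ with $\ell>q$ and $\mathcal C\subseteq\mathcal C_a$. Let $D_a$ be the span of the differences of elements of $\mathcal C_a$.

**Lemma 6.5.** *We have $\sum_\nu r_\nu\le r-1$. Moreover, for each branch $a$,*
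$$r_0+\dim D_a+\sum_{a'\ne a}\lambda_{a'}\le r-1.$$

*Proof.* At each node $\nu$, choose $r_\nu$ differences $y-b$ whose restrictions to the node's level are independent. They lie in $\operatorname{span}\bar X$, which has dimension $r-1$.

Let $g$ be a nontrivial combination of the chosen differences, and let $\ell$ be the first level of a contributing node. By Lemma 6.4 with $k=\ell-1$, the contributions of different nodes at this level are orthogonal on $L_\ell$. Hence $g$ is nonzero on $L_\ell$. This proves the first inequality.

Suppose now that only the root and nodes in branches other than $a$ contribute. We claim that $g\notin D_a$. If $\ell=q$, this holds because $D_a$ vanishes on $L_q$. If $\ell>q$, then Lemma 6.4 with $k=q$ shows that $g$ is orthogonal to $D_a$ on $L_\ell$, whereas $\langle g,g\rangle_\ell>0$. This proves the second inequality. ∎

### 6.3. The induction step

Call a member $v$ *isolated* if some linear functional $\phi_v$ vanishes on $E$ and on $v$, and equals $\pm1$ on every other member.

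There are at most $r+1$ isolated members. Indeed, the matrix $(\phi_v(x))$, indexed by isolated $v$ and $x$, has rank at most $r$. Modulo 2 it is the all-ones matrix minus the identity, so its rank is at least its order minus one.

Fix an integer $K\ge2$, put $\gamma=K-1$, and fix $M\ge1$. For nonempty systems, consider the bound
$$N-1\le M(r^\gamma-1).\tag{6}$$
It implies $N\le Mr^\gamma$, which also holds for empty systems.

**Lemma 6.6.** *Suppose that the pivot is not isolated. If (6) holds for all proper subfamilies of $X$, for the root system, and for all node systems of rank at most $r/K$, then it holds for $X$.*

*Proof.* Call a branch *heavy* if $\lambda_a>r/K$. Let $j$ be the number of heavy branches, so that $j<K$. Let $\Lambda$ be the sum of $\lambda_a$ over the other branches. Every node in those other branches has rank at most $r/K$. So (4) gives
$$N-1\le N_0+M\Lambda^\gamma+\sum_{a\text{ heavy}}(|\mathcal C_a|-1).\tag{7}$$
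If $j=0$, the right side is at most $M(r_0+\Lambda)^\gamma\le M(r-1)^\gamma$, and (6) follows.

Assume $j\ge1$. For a heavy branch, let
$$X_a=\{x\in X:\bar x\in\mathcal C_a\cup\{0\}\}.$$
This is a proper subfamily. Otherwise all $\bar x$ with $x\ne v$ would have the same nonzero entry in some row $i\in L_q$, and a multiple of $x\mapsto\bar x_i$ would make $v$ isolated.

Put $\epsilon_a=0$ if $0\in\mathcal C_a$, and $\epsilon_a=1$ otherwise. Then $X_a$ has size $|\mathcal C_a|+\epsilon_a$ and rank $r(X_a)\le\dim D_a+1+\epsilon_a$.

Let $\epsilon$ be the largest $\epsilon_a$ over the heavy branches, and put $r'=r-r_0+\epsilon-\Lambda\le r$. Lemma 6.5 and Bernoulli's inequality give
$$1\le r(X_a)\le r'-(j-1)r/K\le r'(1-1/K)^{j-1}.$$
Since $(1-1/K)^{K-1}\le1/2$, it follows that
$$\sum_{a\text{ heavy}}r(X_a)^\gamma\le j2^{1-j}(r')^\gamma\le(r')^\gamma.$$

Applying (6) to each $X_a$ bounds the last sum in (7) by $M((r')^\gamma-1)-\epsilon$. Applying it to the root gives $N_0-\epsilon\le M(r_0^\gamma-\epsilon)$. Hence
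$$N-1\le M\big((r')^\gamma+r_0^\gamma-\epsilon+\Lambda^\gamma-1\big).$$
By convexity, $(r')^\gamma+r_0^\gamma-\epsilon\le(r'+r_0-\epsilon)^\gamma$, since $r',r_0\ge1$. Finally, $r'+r_0-\epsilon+\Lambda=r$, and (6) follows. ∎

Call a member *useful* if it is not isolated and, for one of its two signs, the root level $L_q$ has at most $n/2$ rows. If no member is useful, then almost all members are very sparse on a basis of the rows, in the following sense.

Put $V=E+\operatorname{span}X$. Fix a set $B$ of $r+\dim E$ rows such that the restriction map $V\to\mathbb R^B$ is bijective.

**Lemma 6.7.** *Let $v$ be neither useful nor isolated. Then $v$ takes some value $v^*$ on more than $n/2$ rows, and these rows form the root level for both signs of $v$. Each of the sets $\{v>v^*\}$ and $\{v<v^*\}$ contains at most $1+\dim E$ rows of $B$.*

*Proof.* For both signs, the root level has more than $n/2$ rows. Only one level can be that large. All elements of $\bar X$ vanish on $U_{q-1}=\{v>v^*\}$, so $V$ and $F$ have the same restriction to this set. It therefore contains at most $\dim F=1+\dim E$ rows of $B$. Changing the sign of $v$ gives the other bound. ∎

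### 6.4. Proof of Theorem 5.3

In both parts we use induction on $s$ and, for fixed $s$, on $N$. Subfamilies always inherit the hypothesis.

*Proof of (b).* We prove (6) with $M=2^{r_*+1}$ and $\gamma=K-1\ge4$. If $r=1$ or $r\le r_*$, Lemma 6.1 suffices. Otherwise both ceilings in the hypothesis are positive, so $s\ge5$.

Suppose that there is a useful member, and take it as pivot with the appropriate sign. The root system has at most $n/2$ rows and is $(s-1)$-admissible. Every node system of rank at most $r/K$ is $(s-2)$-admissible. Each of these systems satisfies the hypothesis of (b) with its smaller value of $s$. Lemma 6.6 gives (6).

Suppose that no member is useful. By Lemma 6.7, each member that is not isolated is constant on $B$ outside at most four rows. For a given set of at most four rows, the members constant on the rest of $B$ have rank at most 5. By Lemma 6.1, there are at most 16 of them. Adding the isolated members gives
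$$N\le r+1+16\max\Big\{1,\binom{r+1}4\Big\}\le r+1+r^4\le1+2(r^4-1).$$
This implies (6). ∎

*Proof of (a).* We prove (6) with $K=2$ and $M=8$. Put
$$\Psi=2\log_2n+3\log_2r+\dim E+1,$$
so that the hypothesis is $s\ge\Psi$. In particular, $s\ge5\log_2r+1$. If $r\le13$, then $s\ge r$, and Lemma 6.1 gives $N=r$. Assume from now on that $r\ge14$.

*Case 1: some member is useful.* Take it as pivot with the appropriate sign. In passing to a node system, $\dim E$ increases by at most one. Hence $\Psi$ drops by at least 1 for the root system, and by at least 2 for any node system of rank at most $r/2$. Lemmas 6.3 and 6.6 complete this case.

*Case 2: no member is useful, and some non-isolated $v$ has, for one of its signs, two rows of $B$ in $\{v>v^*\}$.* Take this $v$ as pivot. By Lemma 6.7 and its proof, $\dim E=1$, and the restriction of $F$ to $U_{q-1}$ has dimension two. Thus $E_\ell=\{0\}$ for all $\ell\ge q$.

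So $\Psi$ drops by at least 1 for the root system. Every later level has fewer than $n/2$ rows, so $\Psi$ drops by at least 3 there. The induction hypothesis applies to every nonempty node system. By (4) and Lemma 6.5,
$$N-1\le8\sum_\nu r_\nu\le8(r-1).$$

*Case 3: neither of the above holds.* Every non-isolated member is then constant on $B$ outside at most two rows. Represent it by an edge joining those rows, in a multigraph with vertex set $B$. Use a loop if there are fewer than two such rows, placed arbitrarily if there are none. We claim that this graph has at most $6|B|$ edges.

Suppose not. Repeatedly deleting vertices that meet at most six edges leaves a nonempty subgraph in which every vertex meets at least seven. Grow a breadth-first tree in this subgraph, and put $D=\lfloor\log_4|B|\rfloor+1$.

If at most two non-tree edges met vertices of depth less than $D$, each such vertex would have at least four children. There would then be at least $4^D>|B|$ vertices, which is impossible. So there are three such edges. Together with the tree paths from their ends to the root, they form a subgraph with two more edges than vertices. Its number of edges is at most
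$$6D\le3\log_2(r+1)+6\le s+1.$$

On $B$, the corresponding members lie in the span of the constant vector and the coordinate vectors of these vertices. There are more members than spanning vectors, so the members are linearly dependent. This contradicts Lemma 6.1 and proves the claim.

Adding the isolated members gives $N\le7(r+1)\le8r-7$, since $r\ge14$. ∎
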